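# A SHARP PENALTY BOUND AND A CUBICALLY CONVERGENT SQP VARIANT FOR THE SYMMETRIC PARETO EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Lei and Xie introduced a sequential quadratic programming (SQP) algorithm for the Pareto Eigenvalue Complementarity Problem with $A$ symmetric and $B$ symmetric positive definite. They showed that its accumulation points are solutions if the penalty parameter $\sigma$ exceeds the spectral radius $\rho$ of $B^{-1}A$ and the modulus of every multiplier of the normalization constraint generated during the run. We allow uniformly positive definite subproblem matrices $M_k\preceq mB$ and prove that the a priori condition $\sigma\ge\rho+m/8$ makes the whole sequence converge R-linearly to a solution, from every nonzero nonnegative starting point. The bound $\rho+m/8$ cannot be lowered for any $\rho,m>0$. We then give a variant that takes full steps under a curvature test and solves at most $n$ additional linear systems per iteration. It terminates or converges Q-cubically for every such pair $(A,B)$, and it reaches tolerance $\epsilon$ in $O(\log\log(1/\epsilon))$ iterations, with constants that depend on the data but not on the starting point. Strict complementarity, second-order conditions and isolatedness of the solution are not assumed.

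**Key words:** *Pareto eigenvalue complementarity problem, sequential quadratic programming, penalty parameter, linear convergence, cubic convergence*

**Mathematics Subject Classification:** *65F15, 90C33, 90C55*

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. The symmetric Pareto Eigenvalue Complementarity Problem (**EiCP**) asks for $\lambda\in\mathbb R$ and $x\neq0$ with

$$x\ge0,\qquad (A-\lambda B)x\ge0,\qquad x^T(A-\lambda B)x=0.\tag{1.1}$$

Then $\lambda$ is a Pareto eigenvalue and $x$ is a Pareto eigenvector. The problem appears in the stability analysis of systems with frictional contact [16]. Every Pareto eigenvalue is an eigenvalue of a principal subpencil of $(A,B)$, and the Pareto eigenvectors are the stationary points of the Rayleigh quotient on the nonnegative orthant [19, 17].

The second fact has led to spectral projected gradient [9], block active set [5] and partial linearization [8] algorithms. Zhu, Lei and Xie [20] proposed an SQP algorithm with a fixed positive definite matrix $M$ and an exact line search on a penalty function. Their main result [20, Theorem 3.3] states that all accumulation points are stationary provided that

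$$\sigma>\max\{|\lambda_k|,\rho\}\quad\text{for all }k.\tag{1.2}$$

Here $\sigma$ is the penalty parameter, $\lambda_k$ is the equality multiplier of the $k$th subproblem, and $\rho$ is the spectral radius of $B^{-1}A$. Condition (1.2) involves quantities that are unknown before the run, and no $\sigma$ satisfies it for all starting points (Remark 3.4). The theorem gives neither convergence of the sequence nor a rate, and variable matrices are left in [20] for future work.

Stronger conclusions are known for other algorithms. The Kurdyka–Łojasiewicz (KL) inequality gives convergence of the whole sequence for certain SQP methods on semialgebraic problems [4], and for difference-of-convex algorithms for the symmetric **EiCP** [13]. Quadratic forms have KL exponent $1/2$ on the sphere [10]. Pan, Wu and Bi [14] proved this on the nonnegative sphere and obtained a globally and linearly convergent projected gradient method. Chen, Pan and Qi [6] recently extended the exponent to homogeneous quadratic pieces on polyhedral cones.

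Faster rates have required further hypotheses or more expensive subproblems. The local theory of semismooth Newton methods [2, 1] relies on a nonsingularity condition. The LP-Newton method [7] allows nonisolated solutions and is locally quadratic under error bound conditions. The active set method of [18] for norm constrained quadratic problems solves eigenvalue problems as subproblems.

This article improves [20, Theorem 3.3] in two ways.

1. For the algorithm of [20], with matrices $m_0B\preceq M_k\preceq mB$ and $m_0>0$, the condition $\sigma\ge\rho+m/8$ gives R-linear convergence of the iterates and multipliers from every nonzero $x_0\ge0$. The same conclusion holds under (1.2) (Theorem 3.3). If $0<\rho<\sigma<\rho+m/8$, the algorithm can fail on an open set of starting points (Theorem 5.1).
2. Replacing the line search by a curvature test and Rayleigh quotient steps on faces of the orthant gives finite termination or Q-cubic convergence, for every pair $(A,B)$ as above and every normalized $x_0\ge0$. The iteration count is $O(\log\log(1/\epsilon))$ uniformly in $x_0$, with problem-dependent constants (Theorem 4.3).

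In view of [14], a linear rate in the first result is to be expected. Its new content is the sharp penalty bound and the treatment of the infeasible iterates of [20]. The second result goes beyond the linear rate. We know of no earlier method for (1.1), based on convex quadratic programs and linear systems, that is proved to converge globally and cubically with no assumption on the limit.

Several of our tools are borrowed. The face-by-face use of spectral information follows [14, 6], and the passage from function values to iterates is the usual KL argument [3]. Temple's inequality and the cubic convergence of Rayleigh quotient iteration are classical [15]. Following a projection or SQP step by a phase on the current face is a standard design [12, 11].

Section 2 recalls the SQP algorithm and studies its line search, and Section 3 proves its convergence. The cubically convergent variant is treated in Section 4. Section 5 shows by examples that the penalty bound and the two rates are sharp, and Section 6 concludes.

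**Notation:** We use the inner product $\langle x,y\rangle:=\frac12x^TBy$ and its norm $\|\cdot\|$. Orthogonality and operator norms refer to this inner product. The operator $T:=B^{-1}A$ is self-adjoint with $\|T\|=\rho$, and $T-\theta$ means $T-\theta I$. The Rayleigh quotient is $R(x):=\langle Tx,x\rangle/\|x\|^2\in[-\rho,\rho]$.

## 2 The SQP Method with Variable Matrices

### 2.1 The algorithm and its search direction

The Pareto eigenvectors of norm one are the stationary points of

$$\min\ f(x):=\tfrac12x^TAx=\langle Tx,x\rangle\quad\text{s.t.}\quad\|x\|^2=1,\quad x\ge0.\tag{2.1}$$

Given a nonzero $x_k\ge0$, put $s_k:=\|x_k\|^2$ and $\tau_k:=1-s_k$. The subproblem of [20] is

$$\min_d\ \tfrac12d^TM_kd+(Ax_k)^Td\quad\text{s.t.}\quad 2\langle x_k,d\rangle=\tau_k,\quad x_k+d\ge0.\tag{2.2}$$

Throughout the article the matrices $M_k$ are symmetric and satisfy

$$m_0B\preceq M_k\preceq mB\tag{2.3}$$

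for constants $0<m_0\le m$. Thus $G_k:=B^{-1}M_k$ is self-adjoint with spectrum in $[m_0,m]$. For a fixed matrix $M$, one can take $m$ to be the spectral radius of $B^{-1}M$.

Let $\nu_k:=\tau_k/(2s_k)>-\frac12$. The vector $\nu_kx_k$ is feasible in (2.2), so (2.2) has a unique solution $d_k$. With $y_k:=x_k+d_k$, the Karush-Kuhn-Tucker conditions give

$$M_kd_k+Ax_k=\lambda_kBx_k+z_k,\qquad y_k\ge0,\quad z_k\ge0,\quad z_k^Ty_k=0.\tag{2.4}$$

Multiplying the first equation by $y_k^T$ yields

$$\lambda_k=\frac{2\langle G_kd_k+Tx_k,\;x_k+d_k\rangle}{1+s_k}.\tag{2.5}$$

The equality constraint in (2.2) implies

$$\|x_k+\alpha d_k\|^2-1=\alpha^2\|d_k\|^2-(1-\alpha)\tau_k.\tag{2.6}$$

For $\alpha\in[0,1]$ the vector $x_k+\alpha d_k$ is nonnegative. It is nonzero because $\langle x_k,x_k+\alpha d_k\rangle=s_k(1-\alpha/2)+\alpha/2>0$. Define

$$P_\sigma(x):=f(x)+\sigma\big|\|x\|^2-1\big|,\qquad\varphi_k(\alpha):=P_\sigma(x_k+\alpha d_k).$$

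**SQP: The Algorithm of [20] with Variable Matrices**

1. **Initialization.** Take $\sigma>0$ and a nonzero $x_0\ge0$. Put $k=0$.
2. **Iteration.**
   - Step 1. Take $M_k$ satisfying (2.3) and compute $d_k$ from (2.2).
   - Step 2. Stop if $d_k=0$.
   - Step 3. Let $\alpha_k$ be any global minimizer of $\varphi_k$ on $[0,1]$.
   - Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and repeat.

If $d_k=0$, then $\tau_k=0$ and $(\lambda_k,x_k)$ solves (1.1). In Sections 2 and 3 we then continue all sequences as constants.

By (2.6), the initial rate of decrease of $\varphi_k$ is

$$D_k:=-\varphi_k'(0^+)=\sigma|\tau_k|-2\langle Tx_k,d_k\rangle.$$

The first estimate below is the standard one used in [20]. The second does not involve the multiplier.

**Lemma 2.1.** *For every $k$,*

$$D_k\ge2\langle G_kd_k,d_k\rangle+\sigma|\tau_k|-\lambda_k\tau_k,\tag{2.7}$$

$$D_k\ge\sigma|\tau_k|-\tau_kR(x_k)-\frac{m\tau_k^2}{8s_k}+2m_0\Big\|d_k-\frac{\nu_k}2x_k\Big\|^2.\tag{2.8}$$

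*Proof.* We omit the index $k$. Multiply (2.4) by $d^T$ and use $z^Td=-z^Tx\le0$. This gives $2\langle Gd,d\rangle+2\langle Tx,d\rangle\le\lambda\tau$, which is (2.7).

Since $\nu x$ is feasible in (2.2), optimality of $d$ gives $\langle Gd+Tx,\nu x-d\rangle\ge0$. Therefore

$$\begin{aligned}2\langle Tx,d\rangle&\le\tau R(x)+2\langle Gd,\nu x-d\rangle\\&=\tau R(x)+\frac{\nu^2}2\langle Gx,x\rangle-2\Big\langle G\Big(d-\frac\nu2x\Big),d-\frac\nu2x\Big\rangle.\end{aligned}$$

Now (2.8) follows from (2.3) and $\nu^2s/2=\tau^2/(8s)$. □

### 2.2 The exact line search

We work under either of the following hypotheses. Both imply $\sigma>\rho$, and (1.2) implies (H2).

- **(H1)** $\sigma\ge\rho+m/8$.
- **(H2)** $\sigma>\rho$, and $\sigma\ge|\lambda_k|$ for all $k$.

Under (H1), estimate (2.8) does not show that $d_0$ is a descent direction when $x_0$ is small. The next proof handles this case by using the global minimization in Step 3.

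**Theorem 2.2.** *The following statements hold.*

(i) *If $\|x_k\|\ge1$, then $\|x_{k+1}\|\ge1$ and*

$$\varphi_k(\alpha)=P_\sigma(x_k)-\alpha D_k+\alpha^2\langle(T+\sigma)d_k,d_k\rangle,\qquad0\le\alpha\le1.\tag{2.9}$$

(ii) *Under (H1) or (H2), $\|x_k\|\ge1$ for all $k\ge1$.*

*Proof.* (i) Since $\tau_k\le0$, the expression (2.6) is nonnegative on $[0,1]$. Removing the absolute value from $P_\sigma$ gives (2.9).

(ii) By (i), it suffices to prove $\|x_1\|\ge1$ when $0<s_0<1$. Then $0<\tau_0<1$ and $d_0\ne0$. The expression (2.6) increases strictly on $[0,1]$ and has a unique zero $\beta\in(0,1)$. We must show that $\alpha_0\ge\beta$.

On $[0,\beta]$ the function $\varphi_0$ is a quadratic with leading coefficient $\langle(T-\sigma)d_0,d_0\rangle<0$. Hence it has no minimizer in $(0,\beta)$, and it remains to exclude $\alpha_0=0$. This is immediate if $D_0>0$, which holds under (H2) by (2.7).

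Suppose that (H1) holds and $D_0\le0$. Then (2.8) gives $s_0(\sigma-R(x_0))\le m\tau_0/8<m/8$. Consequently

$$\varphi_0(0)=\sigma-s_0(\sigma-R(x_0))>\sigma-\frac m8\ge\rho\ge R(x_0+\beta d_0)=\varphi_0(\beta),$$

so $\alpha_0\neq0$ in this case too. □

## 3 Global Linear Convergence of the SQP Algorithm

For a nonempty $J\subseteq\{1,\dots,n\}$, let $E_J$ be the space of vectors vanishing outside $J$, and let $\Pi_J$ be the orthogonal projection onto $E_J$. The operator $T_J:=\Pi_JT|_{E_J}$ is self-adjoint, and its eigenvalues are those of the pencil $(A_{JJ},B_{JJ})$.

Let $\Lambda$ be the union of the spectra of all the $T_J$, so that $|\Lambda|\le n2^{n-1}$. Let $\gamma>0$ be the least distance between distinct elements of $\Lambda$, with $\gamma:=1$ if $|\Lambda|=1$. Multiple eigenvalues are allowed. For a nonzero $y\ge0$ with support $J$, define the face residual

$$r(y):=\frac{\|(T_J-R(y))y\|}{\|y\|}=\min_{\theta\in\mathbb R}\frac{\|(T_J-\theta)y\|}{\|y\|}.$$

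Part (i) of the next lemma is Temple's inequality on a face. It is an explicit form of the KL estimates in [14, 6].

**Lemma 3.1.** (i) *For every nonzero $y\ge0$ we have $\min\Lambda\le R(y)\le\max\Lambda$. If $a<b$ are consecutive elements of $\Lambda$, then*

$$(R(y)-a)(b-R(y))\le r(y)^2.\tag{3.1}$$

*In particular, $\operatorname{dist}(R(y),\Lambda)\le2r(y)^2/\gamma$.*

(ii) *The solution of (2.2) satisfies $r(y_k)\le(\rho+|\lambda_k|+m)\|d_k\|$.*

*Proof.* (i) Let $\|y\|=1$ and let $J$ be the support of $y$. The number $R(y)=\langle T_Jy,y\rangle$ lies between the extreme eigenvalues of $T_J$. Since $T_J$ has no eigenvalue in $(a,b)$,

$$0\le\langle(T_J-a)y,(T_J-b)y\rangle=r(y)^2+(R(y)-a)(R(y)-b).$$

This is (3.1). If $R(y)\notin\Lambda$, choose $a<R(y)<b$. The smaller factor in (3.1) is then $\operatorname{dist}(R(y),\Lambda)$, and the larger is at least $\gamma/2$.

(ii) Let $J$ be the support of $y_k$. Since $z_k$ vanishes on $J$, we have $\Pi_JB^{-1}z_k=0$. Thus (2.4) gives

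$$(T_J-\lambda_k)y_k=\Pi_J(T-\lambda_k-G_k)d_k.$$

The claim follows because $\|y_k\|^2=1+\|d_k\|^2\ge1$ by (2.6). □

**Lemma 3.2.** *Assume (H1) or (H2), and write $P_k:=P_\sigma(x_k)$. Then $\{P_k\}$ is nonincreasing and bounded below, and there is $c\in(0,1)$ such that*

$$P_k-P_{k+1}\ge c\max\{\|d_k\|^2,\ \operatorname{dist}(P_k,\Lambda)\},\qquad k\ge1.\tag{3.2}$$

*Proof.* Monotonicity follows from Step 3. Let $k\ge1$. Since $s_k\ge1$,

$$P_0\ge P_k=s_k(R(x_k)+\sigma)-\sigma\ge s_k(\sigma-\rho)-\sigma\ge-\rho.$$

Hence $1\le s_k\le\bar s:=(P_0+\sigma)/(\sigma-\rho)$. We first show that

$$D_k\ge c_1\|d_k\|^2,\qquad c_1:=m_0/\bar s.\tag{3.3}$$

Under (H2) this follows from (2.7). Under (H1) we use $\tau_k=-(s_k-1)$. The first three terms on the right of (2.8) sum to

$$|\tau_k|\Big(\sigma+R(x_k)-\frac m8+\frac m{8s_k}\Big)\ge\frac{m|\tau_k|}{8s_k}\ge\frac{m\tau_k^2}{8s_k\bar s}=\frac{2m}{\bar s}\Big\|\frac{\nu_k}2x_k\Big\|^2.$$

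Therefore

$$D_k\ge2c_1\Big(\Big\|\frac{\nu_k}2x_k\Big\|^2+\Big\|d_k-\frac{\nu_k}2x_k\Big\|^2\Big)\ge c_1\|d_k\|^2,$$

which proves (3.3).

Put $\bar\alpha:=\min\{1,c_1/(2(\sigma+\rho))\}$. By (2.9) and (3.3),

$$P_k-P_{k+1}\ge\varphi_k(0)-\varphi_k(\bar\alpha)\ge\tfrac12\bar\alpha D_k.\tag{3.4}$$

Since $P_k-P_{k+1}\le P_0+\rho$, the sequence $\{d_k\}$ is bounded. By (2.5), so is $\{\lambda_k\}$.

Finally, (2.6) gives $\varphi_k(1)=R(y_k)(1+\|d_k\|^2)+\sigma\|d_k\|^2$. Comparison with (2.9) yields

$$R(y_k)-P_k=-D_k+\langle(T-R(y_k))d_k,d_k\rangle.$$

Lemma 3.1 now implies

$$\operatorname{dist}(P_k,\Lambda)\le D_k+2\rho\|d_k\|^2+\frac2\gamma(\rho+|\lambda_k|+m)^2\|d_k\|^2.$$

By (3.3), the right side is at most a constant multiple of $D_k$. Together with (3.3) and (3.4), this proves (3.2). □

We can now prove the first main result.

**Theorem 3.3.** *Let $\{x_k\}$ be generated by Algorithm SQP from any nonzero $x_0\ge0$, with matrices satisfying (2.3). Suppose that*

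$$\sigma\ge\rho+\frac m8,$$

*or that (H2) holds. Then there are a solution $(\lambda^*,x^*)$ of (1.1) with $\|x^*\|=1$ and constants $C>0$, $q\in(0,1)$ such that, with $z^*:=(A-\lambda^*B)x^*$,*

$$\|x_k-x^*\|+|\lambda_k-\lambda^*|+\|z_k-z^*\|\le Cq^k\quad\text{for all }k.$$

*Moreover, $0\le P_\sigma(x_{k+1})-\lambda^*\le q^2(P_\sigma(x_k)-\lambda^*)$ for all large $k$.*

*Proof.* By Lemma 3.2, $P_k$ decreases to a limit $\lambda^*$ and $\operatorname{dist}(P_k,\Lambda)\to0$. Since $\Lambda$ is finite, $\lambda^*\in\Lambda$ and $\operatorname{dist}(P_k,\Lambda)=P_k-\lambda^*$ for large $k$. For such $k$, (3.2) gives

$$P_{k+1}-\lambda^*\le(1-c)(P_k-\lambda^*),\qquad c\|d_k\|^2\le P_k-\lambda^*.$$

With $q:=\sqrt{1-c}$ we obtain $\|x_{k+1}-x_k\|\le\|d_k\|=O(q^k)$. Hence $x_k$ converges to some $x^*$, and $\|x_k-x^*\|=O(q^k)$.

Since $\tau_k=2\langle x_k,d_k\rangle\to0$, we have $\|x^*\|=1$ and $\lambda^*=P_\sigma(x^*)=\langle Tx^*,x^*\rangle$. Formula (2.5) gives $\lambda_k=\lambda^*+O(q^k)$, and then (2.4) gives $z_k=z^*+O(q^k)$. Passing to the limit in (2.4) shows that $x^*\ge0$, $z^*\ge0$ and $(z^*)^Tx^*=0$. □

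**Remark 3.4.** As $x_0\to0$ we have $\|d_0\|\ge\tau_0/(2\|x_0\|)\to\infty$, and (2.5) shows that $\lambda_0\to+\infty$. Thus, for any fixed $\sigma$, condition (1.2) fails at all sufficiently small starting points. Hypothesis (H1) covers all starting points at once. It also applies to the simple SQP algorithm of [20], in which $M$ is diagonal, when the step size is determined as in Step 3.

## 4 A Cubically Convergent SQP Algorithm

We now keep the iterates normalized and follow each subproblem by Rayleigh quotient steps on the current face. For a unit vector $y\ge0$ with support $J$ and $\theta=R(y)$, consider the linear system

$$\begin{bmatrix}(A-\theta B)_{JJ}&-(By)_J\\(By)_J^T&0\end{bmatrix}\begin{bmatrix}p_J\\\mu\end{bmatrix}=\begin{bmatrix}-((A-\theta B)y)_J\\0\end{bmatrix},\qquad p\in E_J.\tag{4.1}$$

Equivalently, $(T_J-\theta)(y+p)=\mu y$ and $\langle y,p\rangle=0$. If $p=0$, taking the inner product with $y$ gives $\mu=0$. Hence $\mu\ne0$ implies $p\ne0$.

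**Face Procedure $F$** (input: a unit vector $y\ge0$)

- Step F1. Form (4.1) at $y$. If its matrix is singular, or if its solution has $\mu=0$, return $y$.
- Step F2. Put $\bar t=1$ if $\mu<0$, and $\bar t=-1/\|p\|$ if $\mu>0$. Among the numbers in the closed interval between $0$ and $\bar t$ with $y+tp\ge0$, let $t$ be the one farthest from $0$. Put $y'=(y+tp)/\|y+tp\|$.
- Step F3. If $t=\bar t$, return $y'$. Otherwise replace $y$ by $y'$ and go to Step F1.

When $t\neq\bar t$, the support shrinks. The procedure therefore makes at most $n$ passes, and its output $F(y)$ is supported within the support of the input. The forward step $\bar t=1$ will give the cubic rate. The backward step carries the iterates away from an element of $\Lambda$ that they have already passed.

**Lemma 4.1.** (i) *In Step F2,*

$$R(y')=\theta+\frac{\mu t(2-t)}{1+t^2\|p\|^2}\le\theta,\qquad r(y')^2\le(1-t)^2r(y)^2+t^2\mu^2,\tag{4.2}$$

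*and $\|y'-y\|\le|t|\,\|p\|$.*

(ii) *Let $\lambda\in\Lambda$ and $\delta:=\lambda-\theta$. If $0<|\delta|\le\gamma/2$ and $r(y)\le\gamma/4$, then (4.1) is nonsingular and*

$$1\le\frac\mu\delta\le2,\qquad\|p\|\le\frac{8r(y)}\gamma,\qquad|R(y+p)-\lambda|\le\frac{64\,\delta^2r(y)^2}{\gamma^3}.\tag{4.3}$$

*Proof.* Put $u=y+p$.

(i) We have $\langle(T_J-\theta)y,y\rangle=0$ and $\langle(T_J-\theta)u,y\rangle=\langle(T_J-\theta)u,u\rangle=\mu$. Also $y+tp=(1-t)y+tu$ and $\|y+tp\|^2=1+t^2\|p\|^2$. This gives the formula for $R(y')$, and the choice of $\bar t$ ensures $\mu t(2-t)\le0$.

Next,

$$(T_J-\theta)(y+tp)=(1-t)(T_J-\theta)y+t\mu y,$$

and the two terms on the right are orthogonal. If $J'\subseteq J$ is the support of $y'$, then

$$r(y')\le\|\Pi_{J'}(T_J-\theta)y'\|\le\|(T_J-\theta)(y+tp)\|.$$

This proves the residual bound. Finally, $y'$ is the projection of $y+tp$ onto the unit ball. This projection is nonexpansive and fixes $y$.

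(ii) Write $y=v+h$, where $v\in\ker(T_J-\lambda)$ and $h$ lies in the orthogonal complement $W$ of this kernel in $E_J$. The eigenvalues of $T_J$ on $W$ belong to $\Lambda\setminus\{\lambda\}$. Hence $S:=((T_J-\theta)|_W)^{-1}$ exists, with $\|S\|\le2/\gamma$ and $\|\delta S\|\le1$. It follows that $\|h\|\le2r(y)/\gamma\le\frac12$.

The operator $T_J-\theta$ is invertible, $(T_J-\theta)^{-1}y=v/\delta+Sh$, and

$$\omega:=\delta\langle y,(T_J-\theta)^{-1}y\rangle=\|v\|^2+\delta\langle h,Sh\rangle\in[1-2\|h\|^2,1]\subseteq[\tfrac12,1].$$

Thus (4.1) has the unique solution given by $\mu=\delta/\omega$ and $u=(v+\delta Sh)/\omega$. This proves the first bound in (4.3). The second follows from

$$\|p\|^2=\|u\|^2-1\le\omega^{-2}-1\le6(1-\omega)\le12\|h\|^2.$$

Since $(T_J-\lambda)Sh=h-\delta Sh$ and $\|u\|\ge1$, the third follows from

$$|R(u)-\lambda|=\frac{\delta^2|\langle Sh,h-\delta Sh\rangle|}{\omega^2\|u\|^2}\le\frac{16\,\delta^2\|h\|^2}\gamma.\qquad\square$$

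The next lemma shows that these estimates survive every change of face. This is why no nondegeneracy assumption is needed. For $K>0$, set

$$\bar K:=2^n(K+4\gamma),\qquad\eta:=\frac{\gamma^2}{16\bar K}\le\frac\gamma{128},\qquad\eta':=\frac{\eta^2}{8\eta+2K}\le\frac\eta8.\tag{4.4}$$

**Lemma 4.2.** *Let $y\ge0$ be a unit vector, and let $\bar\theta$ satisfy*

$$R(y)<\bar\theta\le\max\Lambda,\qquad r(y)^2\le K(\bar\theta-R(y)).$$

*Let $a$ be the largest element of $\Lambda$ strictly below $\bar\theta$. Put $\Delta:=\bar\theta-a$ and $y^+:=F(y)$.*

(i) *If $\Delta\le\eta$ and $R(y^+)>a$, then*

$$R(y^+)-a\le\frac{\Delta^3}{32\eta^2},\qquad\|y^+-y\|\le2n\sqrt{\Delta/\eta}.$$

(ii) *If $\Delta>\eta$, then $R(y^+)\le\bar\theta-\eta'$.*

*Proof.* Let $y^0=y,y^1,\dots,y^l$, with $l\le n-1$, be the points at which Step F1 is entered. Write $R_j=R(y^j)$ and $r_j=r(y^j)$. By (4.2),

$$\bar\theta>R_0\ge\dots\ge R_l\ge R(y^+).$$

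(i) Here $0<R_j-a\le\Delta$ for all $j$. We claim that $r_j^2\le(K+2\gamma j)\Delta$. This holds for $j=0$. If it holds for $j$, then $r_j^2\le\bar K\Delta\le\gamma^2/16$, so Lemma 4.1(ii) applies at $y^j$ with $\lambda=a$. It gives $-2\Delta\le\mu<0$, and hence $0\le t\le1$. For $j<l$, (4.2) yields

$$r_{j+1}^2\le r_j^2+4\Delta^2\le r_j^2+2\gamma\Delta,$$

which proves the claim.

In particular, Lemma 4.1(ii) applies at $y^l$. The last pass therefore does not end in Step F1, and it has $t=1$. By (4.3) and (4.4),

$$R(y^+)-a\le\frac{64\bar K\Delta^3}{\gamma^3}=\frac{4\Delta^3}{\gamma\eta}\le\frac{\Delta^3}{32\eta^2}.$$

Each pass moves the point by at most $\|p\|\le8\sqrt{\bar K\Delta}/\gamma=2\sqrt{\Delta/\eta}$, and there are at most $n$ passes.

(ii) Suppose, to the contrary, that $R(y^+)>\bar\theta-\eta'$. Let $b$ be the least element of $\Lambda$ with $b\ge\bar\theta$, and put $\delta_j:=b-R_j>0$. We have $R_0-a>\eta-\eta'\ge\eta/2$ and $r_0^2\le K\eta'$. Hence (3.1) gives $\delta_0\le2K\eta'/\eta$, and so

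$$0<\delta_j\le\delta_0+\eta'\le\eta'\Big(1+\frac{2K}\eta\Big)\le\eta,\qquad0\le j\le l.$$

We claim that $r_j^2\le K_j\delta_j$, where $K_j:=2^j(K+4\gamma)-4\gamma\le\bar K$. For $j=0$ this follows from $\bar\theta\le b$. If it holds for $j$, then $r_j^2\le\bar K\eta=\gamma^2/16$, so Lemma 4.1(ii) applies at $y^j$ with $\lambda=b$. Thus $\delta_j\le\mu\le2\delta_j$, $t\le0$ and $t^2\|p\|^2\le1$. For $j<l$, (4.2) gives

$$\delta_{j+1}\ge\delta_j+\tfrac12\delta_j|t|(2+|t|)\ge\tfrac12(1+|t|)^2\delta_j$$

and

$$r_{j+1}^2\le(1+|t|)^2(K_j\delta_j+4\delta_j^2)\le2(K_j+2\gamma)\delta_{j+1}=K_{j+1}\delta_{j+1}.$$

This proves the claim.

Lemma 4.1(ii) therefore applies at $y^l$, and the last pass has $t=-1/\|p\|$. By (4.3), $\|p\|^2\le64\bar K\delta_l/\gamma^2=4\delta_l/\eta$. Then (4.2) gives

$$R_l-R(y^+)\ge\frac{\mu t^2}2\ge\frac{\delta_l}{2\|p\|^2}\ge\frac\eta8\ge\eta'.$$

Since $R_l<\bar\theta$, this contradicts $R(y^+)>\bar\theta-\eta'$. □

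**RSQP: SQP Algorithm with Rayleigh Quotient Steps**

1. **Initialization.** Take $x_0\ge0$ with $\|x_0\|=1$. Put $k=0$.
2. **Iteration.**
   - Step 1. Put $\theta_k=R(x_k)$. Take $M_k$ satisfying (2.3) for which the solution $d_k$ of (2.2) passes the curvature test
   $$d_k^T(A-\theta_kB)d_k\le d_k^TM_kd_k.\tag{4.5}$$
   - Step 2. Stop if $d_k=0$.
   - Step 3. Put $y_k=x_k+d_k$ and $x_{k+1}=F(y_k/\|y_k\|)$. Increase $k$ by one and repeat.

Test (4.5) holds automatically for the fixed matrix $M=A+\rho_1B$ with $\rho_1>\rho$. It also holds for any positive definite $M\succeq2\rho B$, which may be diagonal. Alternatively, one can start from any fixed positive definite $M$ and double it until (4.5) holds. The number of doublings is bounded independently of $k$, so (2.3) remains valid for suitable $m_0$ and $m$.

As in [20], we measure accuracy by the size of $d_k$. By (2.4), the vector $(A-\lambda_kB)y_k$ differs from the complementary vector $z_k\geq 0$ by $(A-\lambda_kB-M_k)d_k$.

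**Theorem 4.3.** *Let $A$ be symmetric, let $B$ be symmetric positive definite, and let $\{x_k\}$ be generated by Algorithm RSQP.*

(i) *Either the algorithm stops at a Pareto eigenvector, or $(\theta_k,x_k)$ converges to a solution $(\lambda^*,x^*)$ of (1.1). In the second case there is $C>0$ such that, for all large $k$,*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3,\qquad0<\theta_{k+1}-\lambda^*\le C(\theta_k-\lambda^*)^3.$$

(ii) *There is $N$, depending only on $n,\rho,\gamma,m_0$ and $m$, such that for every starting point and every $\epsilon\in(0,\frac13]$, the number of indices $k$ with $\|d_k\|>\epsilon$ is at most*

$$N+|\Lambda|\log_3\log_3(1/\epsilon).$$

*Proof.* Since $\tau_k=0$, (2.7) reads $\langle G_kd_k,d_k\rangle\le-\langle Tx_k,d_k\rangle$. Hence $\|d_k\|\le\rho/m_0$, and (2.5) bounds $|\lambda_k|$ in terms of $\rho,m_0,m$. Using $\langle x_k,d_k\rangle=0$ and (4.5), we get

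$$\langle(T-\theta_k)y_k,y_k\rangle=2\langle Tx_k,d_k\rangle+\langle(T-\theta_k)d_k,d_k\rangle\le-m_0\|d_k\|^2.$$

Dividing by $\|y_k\|^2=1+\|d_k\|^2$ and using (4.2) gives

$$\theta_k-\theta_{k+1}\ge\theta_k-R(y_k)\ge c_2\|d_k\|^2,\qquad c_2:=\frac{m_0}{1+\rho^2/m_0^2}.\tag{4.6}$$

By Lemma 3.1(ii), there is therefore $K>0$, depending only on $\rho,m_0,m$, such that

$$r(y_k)^2\le K(\theta_k-R(y_k)).$$

Whenever $d_k\ne0$, Lemma 4.2 thus applies to $y_k/\|y_k\|$ with $\bar\theta=\theta_k$. Let $a_k$ be the largest element of $\Lambda$ strictly below $\theta_k$, and put $\Delta_k:=\theta_k-a_k$. Since $\theta_k$ decreases within $[-\rho,\rho]$, Lemma 4.2(ii) shows that

$$\#\{k: d_k\neq0,\ \Delta_k>\eta\}\le2\rho/\eta'.\tag{4.7}$$

(i) If $d_k=0$, then $x_k$ is a Pareto eigenvector by (2.4). Suppose that the algorithm does not stop. The nonincreasing sequence $\{a_k\}\subseteq\Lambda$ is eventually equal to some $\lambda^*$. For large $k$ we then have $\theta_{k+1}>\lambda^*=a_k$, and $\Delta_k\le\eta$ by (4.7). Lemma 4.2(i) gives

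$$\Delta_{k+1}\le\frac{\Delta_k^3}{32\eta^2}\le\frac{\Delta_k}{32}.\tag{4.8}$$

This proves the assertions about $\theta_k$.

The vector $y_k/\|y_k\|$ is the projection of $y_k$ onto the unit ball, so it lies within $\|d_k\|$ of $x_k$. By (4.6) and Lemma 4.2(i),

$$\|x_{k+1}-x_k\|\le\|d_k\|+2n\sqrt{\Delta_k/\eta}\le\big(c_2^{-1/2}+2n\eta^{-1/2}\big)\sqrt{\Delta_k}$$

for large $k$. Summing with the help of (4.8), we find that $x_k$ converges to a unit vector $x^*$ and that

$$\|x_k-x^*\|\le C_1\sqrt{\Delta_k}\tag{4.9}$$

for a constant $C_1$ and all large $k$. Since $d_k\to0$, (2.5) and (2.4) give $\lambda_k\to R(x^*)=\lambda^*$ and $z_k\to z^*:=(A-\lambda^*B)x^*$. Passing to the limit in (2.4) shows that $(\lambda^*,x^*)$ solves (1.1).

It remains to bound $\Delta_k$ by the error in $x_k$. If $z_i^*>0$, then $(z_{k-1})_i>0$ for large $k$, so $(y_{k-1})_i=0$. Since $F$ does not enlarge the support, $(x_k)_i=0$. Thus $(z^*)^Tx_k=0$ for large $k$, and

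$$\begin{aligned}\Delta_k&=\langle(T-\lambda^*)x_k,x_k\rangle\\&=(z^*)^Tx_k+\langle(T-\lambda^*)(x_k-x^*),x_k-x^*\rangle\le2\rho\|x_k-x^*\|^2.\end{aligned}$$

Combining this with (4.8) and (4.9) gives

$$\|x_{k+1}-x^*\|\le\frac{C_1}{\sqrt{32}\,\eta}\Delta_k^{3/2}\le\frac{C_1(2\rho)^{3/2}}{\sqrt{32}\,\eta}\|x_k-x^*\|^3.$$

(ii) Fix $a\in\Lambda$. The indices with $d_k\neq0$ and $a<\theta_k\le a+\eta$ form a block of consecutive integers $k_0,k_0+1,\dots$, possibly empty or infinite. Within this block $a_k=a$, and Lemma 4.2(i) gives by induction

$$\Delta_{k_0+j}\le\eta\,32^{-(3^j-1)/2}\le3\eta\,3^{-3^j}.$$

If $k=k_0+j$ is not the last index of the block, then $\theta_{k+1}>a$, so $c_2\|d_k\|^2\le\Delta_k$ by (4.6). For such an index, $\|d_k\|>\epsilon$ forces

$$3^j\le C_2\log_3(1/\epsilon),\qquad C_2:=2+|\log_3(3\eta/c_2)|.$$

Each block therefore contains at most $2+\log_3C_2+\log_3\log_3(1/\epsilon)$ indices with $\|d_k\|>\epsilon$. Summing over $a\in\Lambda$ and adding (4.7) proves (ii) with

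$$N=2\rho/\eta'+n2^{n-1}(2+\log_3C_2).\qquad\square$$

**Remark 4.4.** The limit in Theorem 4.3 need not be isolated, strictly complementary, or a local minimizer of (2.1). If strict complementarity $x^*+z^*>0$ does hold, then $y_k$ eventually has the same support as $x^*$. Since $\|p\|\le2\sqrt{\Delta_k/\eta}\to0$, the first pass of $F$ then takes $t=1$, and only one system (4.1) is solved per iteration.

## 5 Examples

The examples in this section are verified by exact calculation. In both of them $n=2$ and $B=2I$, so $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $A=2T$ and $M=2G$.

### 5.1 Sharpness of the penalty bound

**Theorem 5.1.** *Let $\rho,m>0$ and $\rho<\sigma<\rho+m/8$. There are a symmetric matrix $A$ and positive definite matrices $B,M$ of order two such that $B^{-1}A$ and $B^{-1}M$ have spectral radii $\rho$ and $m$, and the following holds. For every $x_0$ in a nonempty open set of positive vectors, $x_0$ is not a Pareto eigenvector, and Algorithm SQP with $M_k=M$ gives $x_k=x_0$ for all $k$.*

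*Proof.* For small $\varepsilon>0$, let

$$G=\kappa\begin{bmatrix}1&\varepsilon\\\varepsilon&\varepsilon^2(1+\varepsilon)\end{bmatrix},\qquad T=\begin{bmatrix}g-\rho&g\\g&g-\rho\end{bmatrix},\qquad g=\frac{\kappa\varepsilon(1-\varepsilon)}4.$$

Here $\kappa>0$ is chosen so that the largest eigenvalue of the positive definite matrix $G$ is $m$. Then $\kappa\to m$ and $g\to0$ as $\varepsilon\to0$. The eigenvalues of $T$ are $-\rho$ and $2g-\rho$, so its spectral radius is $\rho$ for small $\varepsilon$.

Let $s=1/\varepsilon$, $x=(\sqrt s,0)^T$ and $\beta=(s-1)/(2\sqrt s)$. The equality constraint of (2.2) at $x$ forces $d=(-\beta,w)^T$. Since $2g\sqrt s=\kappa\varepsilon\beta$, the objective of (2.2) equals

$$\kappa\big(\varepsilon^2(1+\varepsilon)w^2-\varepsilon\beta w\big)$$

up to a constant. Its minimizer is $w=\beta/(2\varepsilon(1+\varepsilon))$. For this value $x+d>0$, so $d$ solves (2.2). The quantity $D=\sigma(s-1)-2\langle Tx,d\rangle$ satisfies

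$$\frac D{s-1}=\sigma-\rho+g-\frac{\kappa(1-\varepsilon)}{8(1+\varepsilon)}\ \longrightarrow\ \sigma-\rho-\frac m8<0\qquad(\varepsilon\to0).$$

Fix $\varepsilon$ so small that $D<0$.

The minimizer of (2.2) without the sign constraints depends continuously on the current point. Hence every positive $x_0$ near $x$ has $\|x_0\|>1$, $x_0+d_0>0$ and $D_0<0$. By (2.9) and $\sigma>\rho$, the function $\varphi_0$ is strictly increasing on $[0,1]$. Thus $\alpha_0=0$, and the same iteration repeats forever.

A positive Pareto eigenvector is an ordinary eigenvector of $T$, and hence a multiple of $(1,1)^T$. No point near $x$ has this form. □

### 5.2 Sharpness of the convergence rates

Let

$$A=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad M=4I.$$

Then $G=2I$, and $T$ has eigenvalues $0$ and $1$ with eigenvectors $v_0=(1,1)^T/\sqrt2$ and $v_1=(1,-1)^T/\sqrt2$. Write

$$x_k=\|x_k\|(\cos\psi_k\,v_0+\sin\psi_k\,v_1),\qquad \theta_k=R(x_k)=\sin^2\psi_k,$$

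and suppose that $0<|\psi_k|<\pi/4$. The solution of (2.2) without the sign constraints is $d_k=\nu_kx_k-\frac12(T-\theta_k)x_k$. For $\alpha\in[0,1]$, the angle $\psi$ of $x_k+\alpha d_k$ satisfies

$$\frac{\tan\psi}{\tan\psi_k}=1-\frac{\alpha}{2+2\alpha\nu_k+\alpha\theta_k}\in(0,1],\tag{5.1}$$

where we used $\nu_k>-\frac12$. The $v_0$-component stays positive, so the sign constraints are indeed inactive.

Take $0<|\psi_0|<\pi/4$ and run Algorithm SQP with $\sigma\ge5/4$. By (5.1) and Theorem 3.3, $x_k\to v_0$. Hence $\nu_k,\theta_k\to0$, and (5.1) gives $\liminf\psi_{k+1}/\psi_k\ge\frac12$. Since $\|x_k-v_0\|\ge|\sin\psi_k|$, the convergence is not superlinear.

For Algorithm RSQP, test (4.5) holds, and (5.1) with $\alpha=1$ and $\nu_k=0$ gives the angle $\psi$ of $y_k$. Solving (4.1) gives $1/\mu=\tan^2\psi-\cot^2\psi<0$, and the angle of $y+p$ has tangent $-\tan^3\psi$. The step $t=1$ is therefore feasible, and

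$$\tan\psi_{k+1}=-\Big(\frac{1+\theta_k}{2+\theta_k}\Big)^3\tan^3\psi_k.$$

Thus $\psi_{k+1}/\psi_k^3\to-\frac18$, and the order three in Theorem 4.3 is exact.

## 6 Conclusions

For the SQP algorithm of [20] with matrices satisfying (2.3), the condition $\sigma\ge\rho+m/8$ can be checked in advance and gives R-linear convergence of the whole sequence from every admissible starting point. No smaller bound in terms of $\rho$ and $m$ has this property. The modified algorithm RSQP terminates or converges Q-cubically on every symmetric Pareto **EiCP** with $B$ positive definite, and its doubly logarithmic iteration bound is uniform in the starting point.

All results concern exact arithmetic. The constants depend on the gap $\gamma$, and those in Theorem 4.3 may be exponential in $n$, so no polynomial-time bound is claimed. We have not carried out numerical experiments. The cost of the face procedure on large instances and the effect of solving (4.1) inexactly remain to be studied.
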